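# Hybrid Algorithms for Best Proximity Points with Nonconvex Cuts: The Role of the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hybrid algorithms of Puangpee and Suantai for common best proximity points use cuts of the form $\|y_n-u\|\le\|x_n-u\|+d(U,V)$. We observe that these cuts are in general not convex, and we ask when the algorithms converge nevertheless. For a positive gap $d(U,V)$, the convergence theorem stated for the CQ algorithm holds exactly when the proximal set $U_0$ has dimension at most one. The theorem stated for the shrinking algorithm holds exactly when $U_0$ is boundedly compact. For a single nonexpansive mapping and small control parameters, however, the CQ iterates converge strongly in every Hilbert space if the gap is at least 100 times the initial distance to the solution set. In this range the error for contractions is $O(n^{-1/3})$, and this order is exact. For every sufficiently small positive gap, we exhibit a contraction whose CQ iterates tend to infinity.

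*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 41A29, 47J26.

*Keywords.* hybrid algorithm, best proximity point, nonconvex cut, rate of convergence.

## 1. Introduction

Let $U$ and $V$ be nonempty, closed and convex subsets of a real Hilbert space $H$. Throughout the paper, the *gap*
$$d=d(U,V):=\inf\{\|x-y\|:x\in U,\ y\in V\}$$
is positive. A mapping $T:U\to V$ then has no fixed point, and one looks instead for a *best proximity point*, that is, an element of
$$Best_U(T):=\{x\in U:\|x-Tx\|=d\}.$$
Such points lie in $U_0:=\{x\in U:\|x-y\|=d\text{ for some }y\in V\}$, which we assume to be nonempty. The set $V_0$ is defined symmetrically.

The CQ method of Nakajo and Takahashi [9] and the shrinking projection method of Takahashi *et al.* [13] approximate fixed points in norm. Jacob *et al.* [7] introduced hybrid algorithms for best proximity points. Further ones are due to Suparatulatorn and Suantai [12], Bunlue and Suantai [6], Pant *et al.* [10] and, with convex cuts in Banach spaces, Behera and Nahak [4].

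For two mappings $S,T:U\to V$ and parameters $\alpha_n,\beta_n\in[0,1]$, Puangpee and Suantai [11] proposed two algorithms built on the cuts
$$D(x,y):=\{u\in U_0:\|y-u\|\le\|x-u\|+d\}.\tag{1}$$
The first starts from $x_0\in U_0$:
$$\begin{cases}z_n=\beta_nP_Vx_n+(1-\beta_n)Tx_n,\quad y_n=\alpha_nz_n+(1-\alpha_n)Sx_n,\\ C_n=D(x_n,y_n)\cap D(x_n,z_n),\\ Q_n=\{u\in U_0:\langle u-x_n,x_n-x_0\rangle\ge0\},\\ x_{n+1}\in P_{C_n\cap Q_n}x_0.\end{cases}\tag{CQ}$$
The second starts from $x_0\in H$, $C_1=U_0$ and $x_1=P_{C_1}x_0$:
$$\begin{cases}z_n=\beta_nx_n+(1-\beta_n)P_UTx_n,\quad y_n=\alpha_nP_Vz_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{u\in C_n\cap D(x_n,y_n):\|z_n-u\|\le\|x_n-u\|\},\\ x_{n+1}\in P_{C_{n+1}}x_0.\end{cases}\tag{SP}$$
Here $P$ denotes the metric projection. Put
$$\Omega:=Best_U(S)\cap Best_U(T),\qquad q:=P_\Omega x_0,\qquad R:=\|x_0-q\|.$$

Theorems 3.1 and 3.2 of [11] assert that both algorithms converge to $q$. The proofs take $C_n$ to be convex, referring to a lemma of Martinez-Yanes and Xu [8] and to [7, Lemma 3.1]. But the lemma in [8] concerns squared norms. For small residuals, the set (1) is what remains of $U_0$ after removing a small ellipsoid with a focus at $x$. Nearest points need not be unique, and the inclusion $\Omega\subset Q_n$, on which the usual proof rests, can fail.

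This raises the question of whether these algorithms converge at all, and how the answer depends on the gap. We know of no earlier treatment of it. We prove the following.

* If $S=T$ is nonexpansive with $T(U_0)\subset V_0$ and $\Omega\neq\emptyset$, $\alpha_n\beta_n\le1/36$ and $d\ge100R$, then the iterates of (CQ) converge strongly to $q$ (Theorem 3.1). For contractions we find the exact worst-case order of convergence (Theorem 3.2).
* A lower bound on $d/R$ is needed, even for contractions in the plane (Theorem 3.3). The assumption $S=T$ cannot be dropped either (Example 4.1).
* The two theorems of [11] hold for a given pair $(U,V)$ if and only if $\dim U_0\le1$, respectively $U_0$ is boundedly compact (Theorems 3.4 and 3.5).

The proof of Theorem 3.1 does not use the inclusion $\Omega\subset Q_n$. For a large gap, a typical step is orthogonal to $x_n-x_0$. We show that the steps keep $x_n-x_0$ sufficiently well aligned with the residual. Exact alignment characterizes Browder's approximating curve [5], which suggested our invariant.

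## 2. Preliminaries

We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded between two positive constants. The dimension of $U_0$ is that of its affine hull. We call $U_0$ *boundedly compact* if its closed bounded subsets are compact.

**Definition 2.1.** ([11, 12]) A mapping $T:U\to V$ is *best proximally nonexpansive* if $Best_U(T)\ne\emptyset$ and $\|Tx-Tz\|\le\|x-z\|$ for all $x\in U$ and $z\in Best_U(T)$. It has the *proximal property* if $x_n\rightharpoonup x$ in $U$ and $\|x_n-Tx_n\|\to d$ imply $x\in Best_U(T)$.

We call $(S,T)$ *admissible* if both mappings have these two properties, both send $U_0$ into $V_0$, and $\Omega\ne\emptyset$. These are the hypotheses on the mappings in [11].

**Definition 2.2.** A *run* of (CQ) or (SP) is an infinite sequence generated with any choice of nearest points. The algorithm *succeeds* if a nearest point exists at each step, whatever the earlier choices, and every run converges strongly to $q$.

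The first lemma is well known; see [2].

**Lemma 2.3.** *There is $v\in H$ with $\|v\|=d$ such that $U_0=U\cap(V-v)$, $V_0=U_0+v$ and $v\perp U_0-U_0$. For $x\in U_0$ we have $P_Vx=x+v$ and $P_U(x+v)=x$.*

*Proof.* Let $v$ be the unique element of least norm in the convex set $V-U$. Only the orthogonality needs comment. It holds because $v\pm(x-x')\in V-U$ for $x,x'\in U_0$. □

If $T(U_0)\subset V_0$, define $\hat T:U_0\to U_0$ by $\hat Tx=Tx-v$. Then $\|x-Tx\|^2=d^2+\|x-\hat Tx\|^2$, so $Fix(\hat T)=Best_U(T)$. For an admissible pair, $\hat S$ and $\hat T$ are quasi-nonexpansive, and hence $\Omega$ is closed and convex (compare [12]).

**Lemma 2.4.** *For $x,w\in H$ let*
$$E(x,w):=\{x+h:2d\|h\|+2\langle w,h\rangle<\|w\|^2\}.$$
*If $x,x+w\in U_0$, then $D(x,x+w+v)=U_0\setminus E(x,w)$. Moreover:*

(a) *The complement of $E(x,w)$ has exactly one point nearest to $x$. It lies on $[x,x+w]$, at distance $\|w\|^2/(2(d+\|w\|))$ from $x$.*

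(b) *If $0<\|w\|<d$, $\|\theta\|=1$ and $t\ge0$, then $x+t\theta\in E(x,w)$ if and only if*
$$t<t_w(\theta):=\frac{\|w\|^2}{2(d+\langle w,\theta\rangle)}.$$

(c) *$E(x,\lambda w)\subset E(x,w)$ for $0\le\lambda\le1$.*

(d) *Suppose that $\|x+w-z\|\le\|x-z\|$. Then $z\notin E(x,w)$, and every $u\in E(x,w)$ with $\|u-z\|\le d/4$ satisfies $\|u-x\|\le4\|u-z\|^2/d$.*

*Proof.* For $u=x+h\in U_0$ we have $\|x+w+v-u\|^2=d^2+\|w-h\|^2$. Squaring the inequality in (1) gives the first assertion. Part (a) follows from the Cauchy–Schwarz inequality, and (b) is immediate. For (c), note that $E(x,0)=\emptyset$, and for $\lambda>0$ divide the defining inequality by $\lambda$.

In (d) we have $\|w\|^2\le2\langle w,z-x\rangle$. So every $u\in E(x,w)$ satisfies
$$d\|u-x\|<\langle w,z-u\rangle\le2\big(\|z-u\|+\|u-x\|\big)\|z-u\|,$$
which gives both claims. □

The formula in (b) is the polar equation of an ellipsoid with a focus at $x$. In each cut (1) used by the algorithms, $x_n+w$ is a convex combination of $x_n$, $\hat Sx_n$ and $\hat Tx_n$. Thus (d) applies to every $z\in\Omega$.

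In (CQ), the relation $x_{n+1}\in Q_n$ gives
$$\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\|x_{n+1}-x_n\|^2.\tag{2}$$
In particular, convergence to $q$ is impossible once $\|x_n-x_0\|>R$. The next lemma describes a step of (CQ) when $x_0=0$ and the constraint $u\in U_0$ is ignored.

**Lemma 2.5.** *In a Hilbert space of dimension at least two, let $x\ne0$, and let $W$ be a nonempty finite set of nonzero vectors of norm at most $d/50$. Suppose that $t(\theta):=\max_{w\in W}t_w(\theta)\le20\|x\|$ for all unit vectors $\theta$. Then the points of least norm in*
$$\{u:\langle u-x,x\rangle\ge0\}\setminus\bigcup_{w\in W}E(x,w)$$
*are the points $x+t(\theta)\theta$, where $\theta$ minimizes $t$ among the unit vectors orthogonal to $x$.*

*If $W=\{w\}$, such a point exists. If moreover the component $w'$ of $w$ orthogonal to $x$ is nonzero, the point is unique and equals*
$$x+\frac{\|w\|^2}{2(d+\|w'\|)}\,\frac{w'}{\|w'\|}.\tag{3}$$

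*Proof.* Let $\theta$ be a unit vector with $c:=\langle\theta,x\rangle/\|x\|\ge0$. The norm increases strictly along the ray from $x$ in direction $\theta$, so the only candidate on this ray is $x+t(\theta)\theta$.

If $c>0$, write $\theta=cx/\|x\|+\sqrt{1-c^2}\,\theta'$ with a unit vector $\theta'\perp x$. Then $\|\theta-\theta'\|\le2c$, so $t(\theta')\le(1+2c/49)t(\theta)$. Hence
$$t(\theta')^2<t(\theta)^2+\tfrac{c}{10}t(\theta)^2\le t(\theta)^2+2c\|x\|t(\theta),$$
that is, $\|x+t(\theta')\theta'\|<\|x+t(\theta)\theta\|$. This proves the first assertion. For $W=\{w\}$, minimizing $t$ means maximizing $\langle w',\theta\rangle$. □

## 3. Main Results

We begin with convergence for a large gap. The constants have not been optimized.

**Theorem 3.1.** *Let $S=T$ be nonexpansive with $T(U_0)\subset V_0$ and $\Omega\ne\emptyset$, and let $x_0\in U_0\setminus\Omega$. Suppose that*
$$d\ge100R\qquad\text{and}\qquad\alpha_n\beta_n\le\tfrac1{36}\quad\text{for all }n.$$
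*Then the sets $C_n\cap Q_n$ in (CQ) are never empty, and every run converges strongly to $q$.*

*If $U_0$ is boundedly compact or affine, then (CQ) succeeds. For general $U_0$, convergence persists if, whenever $P_{C_n\cap Q_n}x_0$ is empty, $x_{n+1}$ is taken to be the point of $C_n$ nearest to $x_n$.*

*Proof.* Translate so that $x_0=0$, and put
$$F=\hat T,\quad g_n=Fx_n-x_n,\quad\gamma_n=\|g_n\|,\quad r_n=\|x_n\|,\quad t_n=\|x_{n+1}-x_n\|.$$
Let $\lambda_n=1-\alpha_n\beta_n$ and $\varepsilon=1/98$. We have $y_n=x_n+\lambda_ng_n+v$ and $z_n=x_n+(1-\beta_n)g_n+v$. By Lemma 2.4(c),
$$C_n=U_0\setminus E_n,\qquad E_n:=E(x_n,\lambda_ng_n).$$

Let $\|a\wedge a'\|$ denote the area of the parallelogram spanned by $a$ and $a'$. It is a seminorm in each variable and is at most $\|a\|\|a'\|$. Let $\varphi_n$ be the angle between $x_n$ and $g_n$, and put
$$A_n:=\|x_n\wedge Fx_n\|=r_n\gamma_n\sin\varphi_n.$$
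We prove by induction on $n\ge1$ that $r_n,\gamma_n>0$ and
$$\varphi_n\le83.5^\circ,\qquad A_n\le\gamma_n^2/40.\tag{4}$$

*Step 1: consequences of (4).* From $\|Fx_n-q\|\le\|x_n-q\|$ we get
$$\tfrac12\gamma_n^2\le\langle g_n,q-x_n\rangle\le\gamma_n(R-r_n\cos\varphi_n).$$
Since $\cos\varphi_n\ge1-\sin\varphi_n\geq 0$, it follows that
$$\gamma_n\le2R,\qquad r_n+\tfrac{19}{40}\gamma_n\le R.\tag{5}$$
These inequalities, and the rest of this step, also hold for $n=0$.

Since $\langle g_n,x_n\rangle\ge0$, the point given by Lemma 2.4(a) lies in $C_n\cap Q_n$. The norm increases strictly along segments in $Q_n$ issuing from $x_n$. So under either rule for choosing $x_{n+1}$ we have $x_{n+1}\in Q_n\cap\partial E_n$, and (2) holds. Lemma 2.4(b) gives
$$\underline t_n:=\Big(\frac{35}{36}\Big)^2\frac{\gamma_n^2}{2(d+2R)}\ \le\ t_n\ \le\ \bar t_n:=\frac{\gamma_n^2}{2(d-2R)}\ \le\ \varepsilon\gamma_n.\tag{6}$$
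The same bounds hold for the distance from $x_n$ to any point of $\partial E_n$. Since $\|g_{n+1}-g_n\|\le2t_n$, we obtain
$$\gamma_{n+1}\ge\gamma_n-2t_n\ge\tfrac{48}{49}\gamma_n,\qquad\angle(g_n,g_{n+1})\le\arcsin2\varepsilon<1.2^\circ.\tag{7}$$

*Step 2: the first iterate and the relative step size.* By Lemma 2.4(a), $x_1$ is a positive multiple of $g_0$. Hence $\varphi_1<1.2^\circ$ and
$$A_1=\|x_1\wedge(g_1-g_0)\|\le2t_0^2\le2\varepsilon^2\gamma_0^2\le\gamma_1^2/40.$$

Now assume (4) up to the index $n$. From $\gamma_n\le\gamma_0+2r_n$ and (5),
$$\frac{\bar t_n}{r_n}\le\frac{\bar t_0}{r_n}+\frac{2(\gamma_0+r_n)}{d-2R}\le\frac{\bar t_0}{r_n}+0.062.$$
We have $\bar t_0\le1.102\,\underline t_0$ and $r_1\ge\underline t_0$. For $n\ge2$, (2), (6) and (7) give
$$r_n\ge\big(1+(48/49)^4\big)^{1/2}\underline t_0\ge1.385\,\underline t_0.$$
Therefore
$$\bar t_1/r_1<1.2,\qquad\bar t_n/r_n<0.86\quad\text{if }n\ge2.\tag{8}$$

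*Step 3: the induction step.* Omit the index $n$, and write $+$ for the index $n+1$. Decompose $g=bx/r+g'$ with $g'\perp x$. Then $b=\gamma\cos\varphi\ge0.113\gamma$ and $A=r\|g'\|$. Since $0$ and $Fx$ belong to $U_0$, so does
$$p:=\frac r{r+b}Fx=x+\frac r{r+b}g'.$$
Put $t^*=\lambda^2\gamma^2/(2(d+\lambda\|g'\|))$, so that $0<t^*\le\bar t$.

*Case 1: $t^*(r+b)\le A$.* Then $g'\ne0$, and Lemma 2.5 applies by (5) and (8). The point (3), namely $x+t^*g'/\|g'\|$, lies on $[x,p]\subset U_0$. It is therefore the unique point of least norm in $C_n\cap Q_n$. So it equals $x_+$, and $t=t^*$.

Computing in the plane spanned by $x$ and $g'$, we find $\|x_+\wedge Fx\|=A-t(r+b)$. Since $\|Fx_+-Fx\|\le t$ and $r_+\le r+t$,
$$A_+\le A-t(r+b)+r_+t\le A-t(b-t)\le A-t\gamma/10.$$
Together with $A\le\gamma^2/40$ and (7), this yields
$$A_+\le\frac{\gamma^2-4t\gamma}{40}\le\frac{\gamma_+^2}{40}\qquad\text{and}\qquad A_+\le A\Big(1-\frac{4t}\gamma\Big)\le A\frac{\gamma_+}\gamma.$$
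As $r_+\ge r$, the second inequality gives $\sin\varphi_+\le\sin\varphi$. Also, $x_+$ is a nonnegative combination of $x$ and $g$, so $\varphi_+\le\varphi+1.2^\circ<90^\circ$. Hence $\varphi_+\le\varphi$.

*Case 2: $A<t^*(r+b)$.* Here we use only $x_+\in Q_n\cap\partial E_n$. By (5), (6) and (7),
$$A_+\le A+\bar t\|Fx\|+r_+\bar t\le\bar t\big(3r+(2+\varepsilon)\gamma\big)\le4.25R\bar t\le\frac{4.25}{196}\gamma^2\le\frac{\gamma_+^2}{40}.$$
Let $\omega=\arctan(\bar t/r)$. Since $x_+\in Q_n$ and $t\le\bar t$, we have $\angle(x,x_+)\le\omega$. Hence
$$\varphi_+\le\varphi+\omega+1.2^\circ.$$
If $n=1$, this is less than $53^\circ$. If $n\ge2$, then $\omega<40.75^\circ$ by (8). The inequality $A<\bar t(r+b)$ implies $r\sin\varphi-\bar t\cos\varphi<\varepsilon r$, and so $\sin(\varphi-\omega)<\varepsilon$. Thus $\varphi<\omega+0.6^\circ$, and
$$\varphi_+<2\omega+1.8^\circ<83.5^\circ.$$
This completes the proof of (4).

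*Step 4: convergence.* By (2) and (5), $\sum t_n^2\le R^2$. Hence $\gamma_n\to0$ by (6). By Browder's demiclosedness principle (see [3]), a weak limit of a sequence with $\|Fx_n-x_n\|\to0$ is a fixed point of the nonexpansive mapping $F$. So every weak cluster point of $\{x_n\}$ lies in $\Omega$. It has norm at most $R$, and therefore equals $q$. Thus $x_n\rightharpoonup q$ and $\|x_n\|\le\|q\|$, which gives $x_n\to q$.

Finally, $C_n\cap Q_n$ is closed and nonempty, so nearest points exist if $U_0$ is boundedly compact. If $U_0$ is a subspace of dimension at least two, they exist by Lemma 2.4(a) for $n=0$ and by Lemma 2.5, applied in $U_0$, for $n\geq1$. □

**Theorem 3.2.** *In Theorem 3.1, suppose that $T$ has a Lipschitz constant $k<1$ on $U_0$. Then $\|x_n-q\|=O(n^{-1/3})$. Moreover:*

(i) *If $\dim U_0\ge2$ and $q$ is an interior point of $U_0$ relative to its closed affine hull, then $\|x_n-q\|\asymp n^{-1/3}$.*

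(ii) *If $\dim U_0=1$, then $\|x_n-q\|\asymp n^{-1}$.*

*Proof.* Keep the preceding notation and put $\delta_n=R-r_n$. By (5),
$$\tfrac{19}{40}\gamma_n\le\delta_n\le\|x_n-q\|\le\frac{\gamma_n}{1-k}.$$
Thus $\|x_n-q\|\asymp\delta_n$, and $t_n\asymp\delta_n^2$ by (6). By (2), for some $c>0$,
$$\delta_n-\delta_{n+1}\ge\frac{t_n^2}{r_n+r_{n+1}}\ge c\,\delta_n^4.$$
Hence $\delta_{n+1}^{-3}-\delta_n^{-3}\ge3c$, which gives the upper bound.

In case (i), apply Lemma 2.5 in the closed span of $U_0$. For large $n$ the points it provides lie in $U_0$, so $x_{n+1}-x_n\perp x_n$ and (2) is an equality. Then $\delta_n-\delta_{n+1}\asymp\delta_n^4$, so $\delta_{n+1}^{-3}-\delta_n^{-3}\asymp1$.

In case (ii), $\delta_n-\delta_{n+1}=t_n\asymp\delta_n^2$, so $\delta_{n+1}^{-1}-\delta_n^{-1}\asymp1$. □

For zero gap the cuts are half-spaces, and the theorem of Nakajo and Takahashi applies. In view of Theorem 3.1, one might expect convergence for all gaps in between. This is false.

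**Theorem 3.3.** *Let $U=\mathbb R^2\times\{0\}$ and $V=\mathbb R^2\times\{d\}$, and identify $U$ with $\mathbb R^2$. Let $J(u_1,u_2)=(-u_2,u_1)$ and $M=\{u:2u_1+3u_2\ge-6\}$. Define $S=T$ by*
$$\hat T=kJ(2P_M-I),$$
*and take $x_0=(3,-17)$ and $\alpha_n=\beta_n=0$. There is $d_0\in(0,1)$ such that, whenever $0<d<d_0$ and $1-d^2\le k\le1$, the mapping $T$ is $k$-Lipschitz, $\Omega=\{0\}$, nearest points exist at every step of (CQ), and every run satisfies $\|x_n\|\to\infty$.*

*Proof.* The reflection $2P_M-I$ is nonexpansive. Near $0$ we have $\hat T=kJ$, so $0$ is an isolated point of the convex set $\Omega$. Thus $\Omega=\{0\}$.

Put $w_n=\hat Tx_n-x_n$. The set $E(x_n,w_n)$ contains no line through $x_n$, as one sees by adding its defining inequalities for $h$ and $-h$. The set $Q_n$ does contain such a line. So the closed set $C_n\cap Q_n$ is nonempty, and nearest points exist. If $x_n\in M$, then $\|x_n+w_n\|=k\|x_n\|$, and $C_n=\{c_n\ge0\}$ with
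$$c_n(u)=d\|u-x_n\|+\langle w_n,u\rangle+\tfrac12(1-k^2)\|x_n\|^2.$$

Let $d\to0$, with arbitrary choices of $k\in[1-d^2,1]$ and of nearest points. We use the following observation. If finitely many constraints converge locally uniformly to affine inequalities with a common strict solution, then the feasible points nearest to $x_0$ converge to the projection of $x_0$ onto the limiting polyhedron. Indeed, strict solutions are dense in that polyhedron and each is eventually feasible, while limits of feasible points lie in the polyhedron.

We have $(2P_M-I)x_0=(15,1)$, so $\hat Tx_0\to(-1,15)$. By Lemma 2.4(a),
$$x_1\to(1,-1)\in\operatorname{int}M,\qquad w_1\to(0,2).$$
The limiting constraints of $C_1$ and $Q_1$ are $u_2\ge0$ and $u_1-8u_2\le9$. Hence
$$x_2\to(3,0)\in\operatorname{int}M,\qquad w_2\to(-3,3),$$
and $x_2$ is interior to $Q_1$ for small $d$. The limiting constraints of $C_2$ and $Q_2$ are $u_2\ge u_1$ and $u_2\ge0$. Since $-x_0=7(0,2)+(-3,3)$, we get $x_3\to0$.

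We now compute to first order in $d$. As $x_2$ is interior to $Q_1$, we have $c_1(x_2)=0$, and $x_2-x_0$ is a positive multiple of
$$\nu:=\nabla c_1(x_2)=w_1+d\theta,\qquad\theta=\frac{x_2-x_1}{\|x_2-x_1\|}\to\frac{(2,1)}{\sqrt5}.$$
The equation $c_1(x_2)=0$ gives
$$\langle\nu,x_2\rangle=d\langle\theta,x_1\rangle+O(d^2)=d/\sqrt5+o(d).$$
From $x_3\in Q_2$ and $x_3\in C_2$ we therefore obtain
$$\langle\nu,x_3\rangle\ge d/\sqrt5+o(d),\qquad\langle w_2,x_3\rangle\ge-3d+o(d).$$
Write $-x_0=a\nu+bw_2$, where $a\to7$ and $b\to1$. Then
$$\|x_3-x_0\|^2-R^2\ge2\langle-x_0,x_3\rangle\ge2\Big(\frac7{\sqrt5}-3\Big)d+o(d).$$
This is positive for small $d$, because $49>45$.

Fix such a $d$. By (2), $\|x_n-x_0\|$ is nondecreasing. If it were bounded, then $x_{n+1}-x_n\to0$, and so $w_n\to0$ by Lemma 2.4(a). A cluster point would be a fixed point at distance greater than $R$ from $x_0$, which is impossible. □

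Next we determine the pairs $(U,V)$ for which the two theorems of [11] hold.

**Theorem 3.4.** *Algorithm (CQ) succeeds for all admissible pairs, all $x_0\in U_0$ and all parameters $\alpha_n,\beta_n\to0$ if and only if $\dim U_0\le1$. If $\dim U_0\ge2$, it fails for some admissible data with $S=T$, $\alpha_n=\beta_n=0$ and $R$ arbitrarily small.*

*Proof.* Suppose first that $U_0$ is an interval, with $x_0=0\le q$. Assume that $0\le x_n\le q$. Then $q\in C_n\cap Q_n$, and the two displacements $y_n-v-x_n$ and $z_n-v-x_n$ are nonnegative. If $w_n$ is the larger one, Lemma 2.4(a) and (c) give
$$x_{n+1}=x_n+\frac{w_n^2}{2(d+w_n)}\le q.\tag{9}$$
So $\{x_n\}$ converges and $w_n\to0$. Since $\alpha_n,\beta_n\to0$, both $\hat Tx_n-x_n$ and $\hat Sx_n-x_n$ tend to $0$. By the proximal property, the limit lies in $\Omega\cap[0,q]=\{q\}$.

Now let $\dim U_0\ge2$. After a translation, for any sufficiently small $R>0$, the set $U_0$ contains a planar disc of radius $3R$ centered at $x_0=0$. In this plane put $q=(R,0)$. For small $\tau>0$, we construct points $x_n$ and vectors $w_n$ in the plane.

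Give $w_0$ the polar angle $60^\circ$. Choose its length so that the point $x_1$ given by Lemma 2.4(a) has norm $\tau\cot75^\circ$. For $n\ge1$, let $x_{n+1}$ be the point (3) determined by $x_n$ and $w_n$, with the length of $w_n$ chosen so that $\|x_{n+1}-x_n\|=\tau$. The directions are as follows.

* The vector $w_1$ has polar angle $75^\circ$. Then $x_2$ has polar angle $135^\circ$, and $\|x_2\|\ge\tau$.
* For $n\ge2$, the vector $w_n$ makes an angle of $15^\circ$ with $-x_n$, on the side for which the step turns $x_n$ toward the ray through $-q$. Either side may be used if $x_n$ is on that ray.

Each step with $n\geq2$ turns by at most $45^\circ$, so the polar angles remain in $[135^\circ,225^\circ]$. Since $\|x_{n+1}\|^2=\|x_n\|^2+\tau^2$ for $n\ge1$, there is a first $N$ with $\|x_N\|>R$.

For small $\tau$ we have $\langle w_n,q-x_n\rangle\ge R\|w_n\|/5$ for all $n$. This is immediate for $n=0,1$. For $n\ge2$ it follows from $\angle(w_n,q)\le60^\circ$ and $\langle w_n,x_n\rangle\le0$. Also, $\|w_n\|=O(\sqrt\tau)$ uniformly in $n$. So for small $\tau$ and all $n<N$,
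$$\|x_n+w_n-q\|\le\|x_n-q\|,$$
the points $x_n+w_n$ and $x_{n+1}$ lie in the disc, and Lemma 2.5 applies when $n\ge1$.

Define $Tx_n=x_n+w_n+v$ for $n<N$, and $Tx=q+v$ for all other $x\in U$. At these other points, $\|x-Tx\|^2\ge d^2+\|x-q\|^2$, because $q=P_U(q+v)$. At the finitely many exceptional points, $\|x-Tx\|>d$. Hence $Best_U(T)=\{q\}$ and $T$ has the proximal property, so $(T,T)$ is admissible. By Lemmas 2.4(a) and 2.5, (CQ) necessarily generates $x_1,\dots,x_N$. Since $\|x_N\|>R$, no run converges to $q$. □

For a bounded set $B$, let $e_n(B)$ be the infimum of the radii $\rho$ such that $n$ balls of radius $\rho$ cover $B$. The covering argument below is in the spirit of lower bounds for Lipschitz optimization; see [1].

**Theorem 3.5.** *Algorithm (SP) succeeds for all admissible pairs, all $x_0\in H$ and all parameters with $\alpha_n\to0$ and $\limsup\beta_n<1$ if and only if $U_0$ is boundedly compact.*

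*Furthermore, let $T=P_V|_U$, let $(S,T)$ be admissible, and let $x_0\in U_0\setminus\Omega$. Put $B=\{u\in U_0:\|u-x_0\|\le R/2\}$. Then, for any parameters, every run of (SP) satisfies*
$$\operatorname{dist}(x_n,\Omega)\ge\min\Big\{\frac R2,\ \frac d{12},\ \frac{d\,e_n(B)}{18R}\Big\},\qquad n\geq1.\tag{10}$$

*Proof.* The sets $C_n$ are closed. They contain $\Omega$, by quasi-nonexpansiveness and Lemma 2.4(d). Hence $\|x_n-x_0\|\le R$.

Suppose that $U_0$ is boundedly compact. Then nearest points exist, and every run is relatively compact. Let $x_{n_j}\to p$. Since $x_{n_{j+1}}\in C_{n_j+1}$, we get
$$\|z_{n_j}-x_{n_j}\|\le2\|x_{n_{j+1}}-x_{n_j}\|\to0,$$
and $y_{n_j}-v-x_{n_j}\to0$ by Lemma 2.4(a). The conditions on the parameters imply $\hat Tx_{n_j}-x_{n_j}\to0$ and $\hat Sx_{n_j}-x_{n_j}\to0$. Thus $p\in\Omega$ and $\|p-x_0\|\le R$, so $p=q$. Hence $x_n\to q$.

To prove (10), take $x_0=0$. Since $\hat T=I$, we have $z_j=x_j$ and
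$$C_n=U_0\setminus\bigcup_{1\le j<n}E(x_j,w_j),\qquad w_j=(1-\alpha_j)(\hat Sx_j-x_j).$$
Put $\delta=R-\|x_n\|$, so that $0\le\delta\le\operatorname{dist}(x_n,\Omega)$. We may assume that $\delta<\min\{R/2,d/12\}$. Choose $s$ with
$$2\delta/R<s<\min\{1,d/(6R)\},$$
and let $B_s=(1-s)q+sB\subset U_0$.

Every point of $B_s$ has norm at most $R-sR/2<\|x_n\|$, so it belongs to some $E(x_j,w_j)$ with $j<n$. It also lies within $3sR/2\le d/4$ of $q$. By Lemma 2.4(d), the balls of radius $9s^2R^2/d$ about $x_1,\dots,x_{n-1}$ cover $B_s$. Therefore $e_n(B)\le9sR^2/d$. Letting $s\downarrow2\delta/R$ proves (10).

Finally, suppose that $U_0$ is not boundedly compact. Every bounded subset of $U_0$ is carried into $B$ by a homothety centered at $x_0$. Hence $B$ is not totally bounded, and $\inf_ne_n(B)>0$. By (10), every run stays away from $\Omega$.

Data of the required kind exist: take $S\equiv q+v$ with any $q\in U_0\setminus\{x_0\}$. Both $S$ and $P_V|_U$ are nonexpansive, and they have the proximal property because distance functions of convex sets are weakly lower semicontinuous. □

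**Remark 3.6.** If $U_0$ is an infinite-dimensional subspace and $x_0=0$, runs of (SP) do exist. Indeed, $C_n$ is invariant under the orthogonal maps of $U_0$ that fix the finitely many vectors defining it, so the minimization reduces to finite dimension.

In this setting, let $S$ be any nonexpansive mapping with $S(U_0)\subset V_0$ and $0<100\operatorname{dist}(x_0,Best_U(S))\le d$, and take zero parameters. Then (CQ) for $(S,S)$ and (SP) for $(S,P_V)$ both use the cuts $D(x_n,Sx_n)$. The first keeps only the latest cut and always converges to $q$. The second keeps all of them and never converges to a best proximity point.

If instead $\dim U_0=m<\infty$, a volume estimate gives $e_n(B)\ge cn^{-1/m}$. For contractions and $m\ge4$, the first method is then asymptotically faster than the second, by Theorem 3.2 and (10).

## 4. Examples and Numerical Comparison

The first example shows that Theorem 3.1 does not extend to two nonexpansive mappings, whatever constant replaces 100.

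**Example 4.1.** Take $U$ and $V$ as in Theorem 3.3, $x_0=0$ and $\alpha_n=\beta_n=0$. Put $\tau=1/(2d)$, $\eta=\cos89^\circ$, $\sigma=\sin89^\circ$ and $a_\pm=(\eta,\pm\sigma)$. At a point $(X,Y)$, let
$$f=1-\eta X,\qquad f_\pm=f\mp\sigma(Y-1.05\tau).$$
Let $\hat S$ and $\hat T$ be the projections onto the half-planes $\{f_+\le0\}$ and $\{f_-\le0\}$. *For all sufficiently large $d$, we have $R<58$ and (CQ) does not succeed.*

*Proof.* The bound on $R$ holds because $(1/\eta,1.05\tau)\in\Omega$. The following estimates, as $d\to\infty$, are uniform on the region $-58\le X\le2\tau$, $|Y|\le10\tau$. There the displacements are $f_\pm a_\pm$, and the corresponding radii $t_\pm(\theta)$ of Lemma 2.4(b) satisfy
$$\frac1{2t_\pm(\theta)}=p_\pm+s_\pm,\qquad p_\pm=\frac d{f_\pm^2},\qquad s_\pm=\frac{\langle a_\pm,\theta\rangle}{f_\pm}.$$
With $t=\tau f^2\le4.1\tau$, we have $t_\pm(\theta)=(1+o(1))t$ and
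$$p_+-p_-=\frac{2\sigma(Y-1.05\tau)}{tf}+o(1),\qquad|s_++s_-|\le\frac{2\eta}f+o(1).\tag{11}$$

At $x_0$, $p_--p_+\to2.1\sigma>2$. So $t_-<t_+$ in all directions, and $x_1=(1+o(1))\tau a_+$. From then on, Lemma 2.5 applies in the plane while the iterates stay in the region.

At $x_1$, $p_--p_+>0.09$, whereas for $\theta\perp x_1$ we have $s_+=0$ and $|s_-|<0.04$. Both directions orthogonal to $x_1$ are therefore optimal, and we choose the counterclockwise one. Then $x_2$ has polar angle $134^\circ+o(1)$ and norm $(\sqrt2+o(1))\tau$.

We claim that, as long as $n\geq2$ and $\|x_n\|\le58$, the polar angle $\phi$ of $x_n$ lies in $[94^\circ,216^\circ]$ and $|Y|\le10\tau$. At such a point, $\tau\le t$ and $t/\|x_n\|\le1/\sqrt2+o(1)$, because $f^2-1=O(\|x_n\|)$. So the next step turns by less than $36^\circ$. Evaluate $s_\pm$ at the clockwise unit tangent, where $s_+>0>s_-$. The direction of the step is decided by the larger of $\min(p_++s_+,p_-+s_-)$ and $\min(p_+-s_+,p_--s_-)$.

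* A clockwise step requires $p_+-p_-\le s_++s_-$. By (11), $Y\le1.05\tau+0.02t\le1.07t$, and hence $\phi>130^\circ$. The step increases $Y$ to at most $2.1t$.
* A counterclockwise step requires $p_+-p_-\ge s_++s_-$. By (11), $Y\ge1.05\tau-0.02t>0$, and hence $\phi<180^\circ$. The step decreases $Y$ to at least $-1.1t$.

Both cases preserve the claim. Each step has length at least $\tau/2$, so (2) shows that eventually $\|x_n\|>58>R$. □

**Example 4.2.** In [11, Example 4.2], $U_0$ is a segment, $d=2$, and $\hat T$ is affine with slope $2/7$. Table 3 of [11] reports the algorithm of [7] with parameter $1/(n+6)$. For a cut (1) with this relaxation, (9) gives the following recursion for the error $\xi_n=\|x_n-q\|$:
$$\xi_{n+1}=\xi_n-\frac{w_n^2}{2(2+w_n)},\qquad w_n=\frac57\cdot\frac{n+5}{n+6}\,\xi_n,\qquad\xi_0=1.$$
A half-space cut would give $\xi_{n+1}=\xi_n-w_n/2$.

Table 1: Errors in the first three steps

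| $n$ | Recursion (9) | Table 3 of [11] | Half-space cut |
|---|---|---|---|
| 1 | 0.9317 | 0.9317 | 0.7024 |
| 2 | 0.8684 | 0.8684 | 0.4874 |
| 3 | 0.8105 | 0.8104 | 0.3351 |

The step in (9) falls below the stopping tolerance $10^{-4}$ of [11] when $\xi_n\approx0.028$, and the final error reported there is $0.0280$. The shape of the cuts thus accounts for the slow convergence in that experiment.

## 5. Conclusion

For a positive gap, the cuts (1) make the hybrid algorithms behave quite differently from their fixed point models. In the generality of [11], (CQ) is valid only when $\dim U_0\le1$, and (SP) only when $U_0$ is boundedly compact. For one nonexpansive mapping and $\alpha_n\beta_n\le1/36$, the iterates of (CQ) still converge when $d\ge100R$, while they can tend to infinity when $d/R$ is small. We have not determined the best constant in place of 100.

For computation, one should replace (1) by
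$$\|y-u\|^2\le\|x-u\|^2+d^2.$$
By Lemma 2.3, on $U_0$ this is the half-space condition $\|y-v-u\|\le\|x-u\|$. Both algorithms then become ordinary hybrid methods for $\hat S$ and $\hat T$.
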